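# Convex Envelopes for Arbitrary Rank Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study low rank approximation where a function $g$ of the rank is added to a squared Frobenius distance. Larsson and Olsson gave finite algorithms for the convex envelope and its proximal operator when $g$ is convex and non-decreasing. We remove both assumptions, and also allow a weighted nuclear norm with non-negative, non-decreasing weights. Given an SVD with $n$ singular values, the envelope and its proximal operator are computed exactly using $O(n^4)$ real operations and the solutions of $O(n^2)$ monotone equations in one unknown. Without weights, radicals suffice for every finite non-decreasing $g$ whose increments do not rise, fall and rise again. A $5\times5$ example with this pattern is not solvable by radicals, and the algebraic degree of the envelope can be exponential in $n$.

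## 1 Introduction

Low rank models are a standard tool in rigid and non-rigid structure from motion [1, 2]. A complete measurement matrix can be fitted with a single singular value decomposition (SVD), but this no longer works once further constraints are added. One remedy is to replace the objective by its convex envelope, which can be combined with other convex terms through its proximal operator. For

$$g(\operatorname{rank}(X))+\|X-X_0\|_F^2 \tag{1}$$

this was done in [3] for linear $g$, and by Larsson and Olsson [4, 5] for convex non-decreasing $g$. The proximal algorithm of [4] solves a one-dimensional problem for each of $O(n^2)$ pairs of indices. The fixed rank case is studied further in [6, 7]. Valtonen Örnhag and Olsson [8] extended the approach to

$$f(X)=g(\operatorname{rank}(X))+2\sum_{i=1}^n a_i\sigma_i(X)+\|X-X_0\|_F^2,\qquad 0\le a_1\le\dots\le a_n. \tag{2}$$

Both [8] and the later analysis in [9] still require $g$ to be convex.

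Several natural penalties are not convex. The number of parameters in an $n\times N$ matrix of rank $k$ is the concave function $k(n+N-k)$. In non-rigid structure from motion, $b$ basis shapes and a translation give rank $3b+1$, so counting basis shapes leads to the staircase

$$g(k)=\lceil (k-1)/3\rceil . \tag{3}$$

Making $g$ convex first can weaken the relaxation considerably. For $g(k)=\min(k,1)$ and $X_0=0$, the envelope of (1) is $2\|X\|_F$ near the origin. The convex minorant $k/n$ gives only $2\|X\|_F/\sqrt n$ at small matrices of rank one.

General representations of envelopes are available [10–12], and the resulting convex programs can be solved approximately. For concave penalties there are also combinatorial algorithms for a related, positively homogeneous relaxation [13, 14]. We are not aware of an earlier exact algorithm with polynomially many steps for general $g$. The obstacle is that the conjugate is no longer a sum over the singular values, which is the property used in [4, 8].

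Our main result, Theorem 1, is such an algorithm for (2) with **arbitrary** $g$. Like the proximal algorithm of [4], it solves $O(n^2)$ one-dimensional problems. Theorem 2 shows that these cannot be replaced by formulas in radicals, even for (3). The results concern exact real arithmetic. We do not analyze rounding errors, and for convex $g$ the earlier algorithms remain preferable.

The computation of the conjugate follows [4, 8], and our multipliers $\theta_i$ correspond to the weights in the variational formulas of [11, 13, 14]. We process one index at a time, as in pooling methods for ordered variables [15]. Linear constraints on partial sums are treated in [16]. Our problem has both an ordering and nonlinear partial sums. The new ingredients are a comparison principle for this coupled system and a compact representation of its solution paths. The use of Galois groups to rule out closed form solutions follows Bajaj [17].

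**Notation.** All matrices are real and have $n$ singular values $\sigma_1\ge\dots\ge\sigma_n$, collected in $\boldsymbol\sigma$. We write $[t]_+=\max(t,0)$. Increasing and decreasing are meant in the weak sense. The convex envelope is the bi-conjugate $f^{**}$.

An *operation* is an arithmetic operation, a comparison or a square root. A *scalar equation* asks for any zero of a continuous monotone function that changes sign on a given compact interval and can be evaluated in $O(n)$ operations.

## 2 The Convex Envelope

Let $g:\{0,\dots,n\}\to\mathbb R\cup\{\infty\}$ be finite at some $k\ge1$. In this section we reduce the envelope and the proximal operator to one program over singular values, and study its optimality conditions.

### 2.1 The Conjugate Function

Let $h$ be the function (2) with $X_0=0$. Since $f-h$ is affine,

$$f^{**}(X)=h^{**}(X)-2\langle X,X_0\rangle+\|X_0\|_F^2. \tag{4}$$

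By von Neumann's trace theorem, the supremum of $2\langle X,Z\rangle-h(X)$ over matrices of rank $k$ equals that of

$$\sum_{i\le k}\big(2(\sigma_i(Z)-a_i)x_i-x_i^2\big)-g(k)$$

over $x_1\ge\dots\ge x_k>0$. The termwise maximizers $[\sigma_i(Z)-a_i]_+$ are decreasing, so they lie in the closure of this set. Hence $h^*(2Z)=\phi(\boldsymbol\sigma(Z))$, where

$$\phi(\mathbf z)=\max_{0\le k\le n}\phi_k(\mathbf z),\qquad \phi_k(\mathbf z)=\sum_{i\le k}[z_i-a_i]_+^2-g(k). \tag{5}$$

The sum increases with $k$, so replacing $g(k)$ by $\min_{l\ge k}g(l)$ does not change $\phi$. After subtracting a constant we may therefore assume

$$g(k)=\sum_{i\le k}g_i,\qquad 0\le g_i\le\infty,\qquad g_1<\infty,$$

where any infinite $g_i$ come last. The finite $g_i$ may appear in any order.

### 2.2 The Bi-Conjugate and the Proximal Operator

Consider the concave program

$$\max_{z_1\ge\dots\ge z_n\ge0}\ 2\langle\mathbf y,\mathbf z\rangle-\epsilon\|\mathbf z\|^2-\phi(\mathbf z). \tag{6}$$

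By the trace theorem, its value for $\mathbf y=\boldsymbol\sigma(X)$ and $\epsilon=0$ is $h^{**}(X)$.

Next let $\rho>0$ and $Y=M+X_0/\rho=U\operatorname{diag}(\mathbf y)V^T$. If $\mathbf z$ solves (6) with $\epsilon=1/\rho$, then

$$\operatorname*{argmin}_X\ f^{**}(X)+\rho\|X-M\|_F^2=U\operatorname{diag}(\mathbf y-\mathbf z/\rho)V^T. \tag{7}$$

Indeed, $Z=U\operatorname{diag}(\mathbf z)V^T$ maximizes $2\langle Y,Z\rangle-\|Z\|_F^2/\rho-h^*(2Z)$. Thus $X=Y-Z/\rho$ lies in $\partial h^*(2Z)$, which means that $2\rho(Y-X)\in\partial h^{**}(X)$. By (4) this is the optimality condition for (7).

It remains to solve (6). Since $\phi$ is increasing in each variable, we may set $z_i=0$ whenever $y_i=0$ and delete these indices. From now on all $y_i>0$. We put

$$K=a_1+\sqrt{g_1}+\sum_i y_i$$

and replace every infinite $g_i$ by $K^2+1$. Lemma 1 justifies this replacement.

### 2.3 Properties of the Optimal Singular Values

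For $z\ge0$ and $\theta\le1$ define

$$
\begin{aligned}
P_i(z,\theta)&=y_i-\epsilon z-[z-K]_+-[\theta]_+[z-a_i]_+,\\
Q_i(z)&=[z-a_i]_+^2-[a_i-z]_+-g_i.
\end{aligned}
$$

The terms $[z-K]_+$ and $[a_i-z]_+$ serve only to make certain roots exist and be unique. Write $P_{kj}=\sum_{k\le i<j}P_i$ and $Q_{kj}=\sum_{k\le i<j}Q_i$.

Each $Q_i$ is strictly increasing and unbounded, with $Q_i(0)\le0$. Each $P_i$ is decreasing in both variables, equals $y_i$ at $z=0$, and tends to $-\infty$ as $z\to\infty$. For $z>z'$ we also have:

**(P1)** If $\theta\ge\theta'$ and $P_i(z,\theta)<y_i$, then $P_i(z,\theta)<P_i(z',\theta')$.

**(P2)** If $P_i(z,\theta)\le P_i(z',\theta')$, then $P_l(z,\theta)\le P_l(z',\theta')$ for all $l\ge i$.

For (P1), one of the three subtracted terms is positive at $(z,\theta)$, and it is strictly smaller at $(z',\theta')$. For (P2), write $P_i(z',\theta')-P_i(z,\theta)=d(a_i)$, where

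$$d(a)=d_0+[\theta]_+[z-a]_+-[\theta']_+[z'-a]_+$$

and $d_0\ge0$ does not depend on $i$. If $[\theta]_+\ge[\theta']_+$, then $d\ge0$ everywhere. Otherwise $d$ is increasing for $a\le z'$ and non-negative for $a\ge z'$. In both cases (P2) follows.

Given sequences $z_j\ge\dots\ge z_n\ge0$ and $1\ge\theta_j\ge\dots\ge\theta_n$, put

$$A_l=\sum_{i\ge l}P_i(z_i,\theta_i),\qquad B_l=[-\theta_n]_++\sum_{i\ge l}Q_i(z_i),\qquad j\le l\le n+1.$$

We call the sequences a *tail at $j$* if

$$A_l\ge0,\quad B_l\ge0,\quad A_l(z_{l-1}-z_l)=B_l(\theta_{l-1}-\theta_l)=0\qquad\text{for } j<l\le n. \tag{8}$$

The quadruple $(z_j,\theta_j,A_j,B_j)$ is then a *state at $j$*. Its entries $A_j$ and $B_j$ may have either sign. A *certificate* is a tail at $1$ with

$$A_1=0,\qquad B_1\ge0,\qquad B_1(1-\theta_1)=0. \tag{9}$$

**Lemma 1.** *The vector $\mathbf z$ of a certificate satisfies $z_1\le K$ and solves (6). It also solves (6) with the original infinite values of $g$.*

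*Proof.* If $\theta_1=1$, then $0=A_1\le\sum_i y_i-[z_1-a_1]_+$. Otherwise $B_1=0$, so $Q_1(z_1)=-B_2\le0$. In both cases $z_1\le K$.

Put $\theta_0=1$, $\theta_{n+1}=0$ and $\lambda_k=[\theta_k]_+-[\theta_{k+1}]_+$ for $0\le k\le n$. These numbers are non-negative and sum to one. If $\lambda_k>0$, then $B_{k+1}=0$. Since $B_{l+1}=B_1-\sum_{i\le l}Q_i(z_i)\ge0$ for all $l$, such a $k$ maximizes the partial sums of the $Q_i(z_i)$.

The indices with $z_i\ge a_i$ form an initial segment, on which $Q_i(z_i)=\phi_i(\mathbf z)-\phi_{i-1}(\mathbf z)$. After this segment $Q_i(z_i)<0$ and $\phi_i(\mathbf z)\le\phi_{i-1}(\mathbf z)$. Hence $\lambda_k>0$ implies $\phi_k(\mathbf z)=\phi(\mathbf z)$.

It follows that the concave function

$$L(\mathbf w)=2\langle\mathbf y,\mathbf w\rangle-\epsilon\|\mathbf w\|^2-\sum_k\lambda_k\phi_k(\mathbf w)$$

bounds the objective of (6) from above, with equality at $\mathbf z$. Its partial derivatives at $\mathbf z$ are $2P_i(z_i,\theta_i)$. For feasible $\mathbf w$, summation by parts together with (8) and (9) gives

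$$L(\mathbf w)-L(\mathbf z)\le2\sum_iP_i(z_i,\theta_i)(w_i-z_i)=2\sum_{l=2}^nA_l(w_l-w_{l-1})\le0.$$

Thus $\mathbf z$ is optimal.

Finally, $[w_i-a_i]_+^2<K^2+1$ for $\mathbf w$ near $\mathbf z$, so restoring the infinite $g_i$ does not change $\phi$ near $\mathbf z$. A local maximizer of a concave function is global. □

The following comparison principle is the basis of the algorithm.

**Lemma 2.** *Let $(z,\theta,A,B)$ and $(z',\theta',A',B')$ be states at $j$, and let $k\le j$.*

*(a) If $z\ge z'$ and $\theta\le\theta'$, then $B\ge B'$, strictly if $z>z'$.*

*(b) If $z>z'$ and $P_j(z,\theta)\le P_j(z',\theta')$, then $A\le A'$.*

*(c) If $z>z'$, $\theta\ge\theta'$ and $A'+P_{kj}(z',\theta')\le0$, then $A+P_{kj}(z,\theta)<0$.*

*Proof.* Choose tails with these states. We claim that $B_{j+1}\ge B'_{j+1}$ under the hypothesis of (a), and that $A_{j+1}\le A'_{j+1}$ under the hypothesis of (b).

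The claims immediately give (a) and (b). They also give (c), because every term of

$$A+P_{kj}(z,\theta)=A_{j+1}+\sum_{i=k}^jP_i(z,\theta)$$

is then at most its primed counterpart. The sum is therefore non-positive. As $A_{j+1}\ge0$, some $P_i(z,\theta)\le0$, and by (P1) this term is strictly smaller than its counterpart.

The claims hold for $j=n$ by definition. Let $j<n$ and assume that the lemma holds at $j+1$.

Suppose that the first claim fails. Then $B'_{j+1}>B_{j+1}\ge0$, so $\theta'_{j+1}=\theta'\ge\theta_{j+1}$. Part (a) at $j+1$ forces $z_{j+1}<z'_{j+1}\le z$, and therefore $A_{j+1}=0$. Now (c) at $j+1$, with the tails exchanged and $k=j+1$, gives $A'_{j+1}<0$. This contradicts (8).

Suppose that the second claim fails. Then $A_{j+1}>A'_{j+1}\ge0$, so $z_{j+1}=z>z'_{j+1}$. By (b) at $j+1$, we obtain a contradiction once we show

$$P_{j+1}(z_{j+1},\theta_{j+1})\le P_{j+1}(z'_{j+1},\theta'_{j+1}). \tag{10}$$

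If $\theta_{j+1}=\theta$, then (P2) bounds the left side by $P_{j+1}(z',\theta')$, which is at most the right side. If $\theta_{j+1}<\theta$, then $B_{j+1}=0\le B'_{j+1}$. Part (a) at $j+1$ then forces $\theta_{j+1}>\theta'_{j+1}$, and (10) follows by monotonicity. □

**Lemma 3.** *Let $k\le j$. Among the states at $j$ with $A+P_{kj}(z,\theta)=0$, the entries $z$ and $B$ are decreasing functions of $\theta$, and $A$ is an increasing function of $\theta$. In particular, $\theta$ determines the state.*

*Proof.* Take two such states with $\theta\le\theta'$. Lemma 2(c) excludes $z'>z$, and then (a) gives $B\ge B'$. If $A>A'$, then $P_i(z,\theta)<P_i(z',\theta')$ for some $k\le i<j$. This requires $z>z'$. But then (P2) and Lemma 2(b) give $A\le A'$, a contradiction. □

## 3 Computing the Optimal Singular Values

We find a certificate by constructing paths of states for $j=n,n-1,\dots,1$. Let $\theta_{\min}=\sum_iQ_i(0)\le0$. For $1\le k\le j\le n$ we need two continuous paths of states at $j$.

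- On $\alpha_{kj}$ we require $A+P_{kj}(z,\theta)=0$, with $\theta$ increasing from $\theta_{\min}$ to $1$.
- On $\beta_{kj}$ we require $B+Q_{kj}(z)=0$, with $z$ and $\theta$ increasing and $A$ decreasing. The path starts with $z=0$ and $\theta\ge\theta_{\min}$, and ends with $\theta=1$.

Lemma 3 describes how the other entries vary along $\alpha_{kj}$. At the start of $\alpha_{kj}$ we have $B\ge0$, because $\theta_n\le\theta_{\min}$. At the start of $\beta_{kj}$ all $z_i$ vanish, so $A>0$ and $B\ge0$.

### 3.1 Constructing the Paths

Let $k<j$ and $A\ge0$. The equation $A+P_{kj}(z,\theta)=0$ has exactly one root $z$, since by (P1) the function $P_{kj}(\cdot,\theta)$ is strictly decreasing wherever it is non-positive. Being unique and locally bounded, this root is continuous in $\theta$.

We can thus define $\alpha_{kn}$ by solving $P_{k,n+1}(z,\theta)=0$ for $\theta\in[\theta_{\min},1]$. Similarly, $\beta_{kn}$ is obtained by solving $Q_{k,n+1}(z)=-[-\theta]_+$ for $\theta\in[Q_{k,n+1}(0),1]$.

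A state $(z,\theta,A,B)$ at $j$ can be *extended* by $(\bar z,\bar\theta)$ if

$$A,B\ge0,\qquad \bar z\ge z,\qquad \theta\le\bar\theta\le1,\qquad A(\bar z-z)=B(\bar\theta-\theta)=0. \tag{11}$$

The result is the state $\big(\bar z,\bar\theta,A+P_{j-1}(\bar z,\bar\theta),B+Q_{j-1}(\bar z)\big)$ at $j-1$. An *arc* is obtained either by extending the states on part of a path at $j$, or by extending one fixed state with varying $\bar\theta$.

Let $\Phi$ be a continuous function of the state that is initially non-negative and decreases in the direction of travel. To *follow a path while $\Phi\ge0$* means to go to its end if $\Phi\ge0$ there, and otherwise to stop at any zero of $\Phi$. Locating a zero of a monotone function on a path is called a *search*.

In the next two lemmas $k<j$, the paths at $j$ are given, and we write $P=P_{kj}$ and $Q=Q_{kj}$. Each construction ends as soon as an arc finishes with $\bar\theta=1$.

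**Lemma 4.** *A path $\beta_{k,j-1}$ consisting of at most three arcs can be found with three searches.*

*Proof.* We need extensions with $B+Q(\bar z)=0$.

1. Follow $\beta_{kj}$ while $\min(A,B)\ge0$, and extend by $(\bar z,\bar\theta)=(z,\theta)$. Both $A$ and $B=-Q(z)$ decrease along this path.
2. If $B>0$ at the stopping point, then $A=0$. By Lemma 3 this state lies on $\alpha_{jj}$, where we locate it by searching for its value of $\theta$. From there follow $\alpha_{jj}$ while $B\ge0$, and extend by $\bar z=Q^{-1}(-B)$ and $\bar\theta=\theta$. Initially $\bar z=z$. By Lemma 3, $\bar z$ increases and $z$ decreases, so (11) holds.
3. Now $B=0$. Keep the state and $\bar z$ fixed, and raise $\bar\theta$ to $1$.

The arcs join continuously. Throughout, $\bar z$ and $\bar\theta$ increase and $A$ decreases. Hence $A+P_{j-1}(\bar z,\bar\theta)$ decreases, as required. □

**Lemma 5.** *A path $\alpha_{k,j-1}$ consisting of at most four arcs can be found with five searches.*

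*Proof.* We need extensions with

$$A+P(\bar z,\bar\theta)=0. \tag{12}$$

It suffices to cover $[\theta_{\min},1]$ by consecutive continuous arcs on which $\bar\theta$ increases. Their end states then agree by Lemma 3.

Follow $\beta_{jj}$ while $\min(A,\,A+P(z,\theta))\ge0$, and let $s^*=(z^*,\theta^*,A^*,0)$ be the stopping point. Consider a state on $\alpha_{jj}$ or $\alpha_{kj}$ with $\theta\le\theta^*$. If $z<z^*$, Lemma 2(c) would give $A^*<0$ or $A^*+P(z^*,\theta^*)<0$. Thus $z\ge z^*$, and Lemma 2(a) shows that every such state has $B\ge0$.

Since $A$ increases along $\alpha_{kj}$, we can split $[\theta_{\min},\theta^*]$ into an interval where $A\le0$ on $\alpha_{kj}$, followed by one where $A\ge0$. One of them may be absent.

1. Over the first interval, follow $\alpha_{jj}$. Extend by $\bar\theta=\theta$ and the root $\bar z$ of $P(\bar z,\theta)=0$. To check (11), let $(z',\theta,A',B')$ be the state on $\alpha_{kj}$ with the same $\theta$. Since $A'\le0=A$, Lemma 2(c) gives $z\le z'$. Since $P(z',\theta)=-A'\ge0$, we also have $z'\le\bar z$.

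2. Over the second interval, follow $\alpha_{kj}$ and extend by $(\bar z,\bar\theta)=(z,\theta)$.

3. Suppose that $\theta^*<1$, so that $\min(A^*,A^*+P(z^*,\theta^*))=0$. Let $\tau$ be the largest number in $[\theta^*,1]$ with $A^*+P(z^*,\tau)\ge0$. Extend the fixed state $s^*$ by $\bar\theta\in[\theta^*,\tau]$ and the root $\bar z$ of (12). Then $\bar z\ge z^*$. If $A^*>0$, the decreasing function $A^*+P(z^*,\cdot)$ vanishes at $\theta^*$, and hence on all of $[\theta^*,\tau]$. In that case $\bar z=z^*$, so (11) holds.

4. Suppose that $\tau<1$. Write
$$A+P(z,\bar\theta)=T-[\bar\theta]_+S,\qquad T=A+P(z,0),\qquad S=\sum_{k\le i<j}[z-a_i]_+.$$
At $s^*$ we have $0\le T<S$ and $\tau=T/S$. Follow $\beta_{jj}$ backwards from $s^*$ while $S-T\ge0$. In this direction $A$ and $T$ increase and $S$ decreases. At the start of $\beta_{jj}$ we have $S=0<T$, so we stop at a state with $S=T$.

   At this state $S>0$. Otherwise $z<z^*$ and $P(z,0)=-A\le0$. Strict monotonicity would then give $A^*+P(z^*,0)<A+P(z,0)=0$, contrary to $T\ge0$ at $s^*$.

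   We can therefore extend by $\bar z=z$ and $\bar\theta=T/S$, which increases continuously from $\tau$ to $1$. Here $A\ge A^*\ge0$, $B=0$ and $\bar\theta\ge\theta^*\ge\theta$, so (11) and (12) hold.

The five searches locate $s^*$, the value $\theta^*$ on $\alpha_{kj}$, the splitting point on $\alpha_{kj}$, the end of the first arc on $\alpha_{jj}$, and the end of the fourth arc. The number $\tau$ is explicit. □

### 3.2 Algorithm

The construction is collected in Algorithm 1. Each arc is stored as a reference to the path it came from. Expanding these references could multiply the number of pieces at every index, so we search without expanding them.

> **Data:** $\mathbf y,\mathbf a,g,\epsilon$
> **Result:** A maximizer $\mathbf z$ of (6)
>
> 1. Prepare $g$ and $\mathbf y$ as in Sections 2.1 and 2.2.
> 2. Form $\alpha_{kn}$ and $\beta_{kn}$ for $k=1,\dots,n$.
> 3. For $j=n,\dots,2$ and $k=1,\dots,j-1$, form $\beta_{k,j-1}$ and $\alpha_{k,j-1}$ by Lemmas 4 and 5.
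> 4. Follow $\alpha_{11}$ while $B\ge0$, and return the vector $\mathbf z$ of the resulting tail.
>
> **Algorithm 1:** Solving (6) for an arbitrary rank penalty.

**Theorem 1.** *Let $g:\{0,\dots,n\}\to\mathbb R\cup\{\infty\}$ be any function that is finite at some $k\ge1$, and let $0\le a_1\le\dots\le a_n$. Algorithm 1 solves (6) exactly with $O(n^4)$ operations and at most $4n^2$ scalar equations. Through (4) and (7) it gives the convex envelope of (2) from an SVD of $X$, and the proximal operator for any $\rho>0$ from an SVD of $M+X_0/\rho$.*

*Proof.* Along $\alpha_{11}$ we have $A=0$, while $B$ is decreasing and initially non-negative. The last step therefore stops with $B=0$, or with $\theta=1$ and $B\ge0$. This is a certificate, and Lemma 1 proves correctness. It remains to implement the searches.

*Representation.* Call an arc *explicit* if it extends a fixed state or is one of the initial paths at $n$. All other arcs are *derived* from a parent path. The *address* of a point consists of the number of its arc, followed by its $\theta$-coordinate if the arc is explicit, and otherwise by the address of the underlying point on the parent path.

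A derived arc stores its extension rule and the addresses of its two ends on the parent path. An arc that extends a fixed state stores its rule, that state and its address. All addresses have length $O(n)$, and a full tail can be read off from an address.

*Evaluation.* Consider the step from a state at $j$ to a point on $\alpha_{k,j-1}$ or $\beta_{k,j-1}$. The rule $(\bar z,\bar\theta)=(z,\theta)$ costs $O(1)$ operations, and its parent path has the same first index $k$.

Every other rule costs $O(j-k)$. It evaluates sums over $k\le i<j$, or solves a piecewise linear or quadratic equation by scanning the sorted breakpoints $a_k,\dots,a_{j-1}$ and $K$. Such a rule either belongs to an explicit arc or has a parent path with first index $j$. The intervals $[k,j)$ charged along an address are therefore disjoint. Hence a state is computed from its address in $O(n)$ operations.

*Searching.* Suppose that a continuous monotone function $\Phi$ of the state changes sign between two addresses on a path. Evaluate it at the junctions of arcs between them, of which there are at most three. This either finds a zero or confines the sign change to one arc.

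If that arc is derived, compose $\Phi$ with its extension rule and continue between the corresponding points of the parent path. The composed function is continuous and monotone there. After at most $n$ rounds we reach an explicit arc.

Each function searched for in Lemmas 4 and 5 costs $O(n)$ operations. By the evaluation bound, so does each composed function. A search therefore takes $O(n^2)$ operations and at most one scalar equation. There are at most $8\binom n2+1\le4n^2$ searches in total. □

## 4 Closed Form Solutions

For convex $g$ the one-dimensional problems in [4] are piecewise quadratic. We now examine how far such explicit solutions extend.

**Theorem 2.** *Let $\mathbf a=0$, and let $g$ be finite and non-decreasing with $g(0)=0$.*

*(i) Suppose that there are no $i<j<l$ with $g_i<g_{i+1}$, $g_j>g_{j+1}$ and $g_l<g_{l+1}$. Then (6) has a maximizer whose squared entries all lie in one extension of degree at most four of the field $\mathbb E=\mathbb Q(\epsilon,y_1,\dots,y_n,g_1,\dots,g_n)$. In particular, it is expressible by radicals over $\mathbb E$.*

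*(ii) For the penalty (3), with $n=5$, $X_0=0$, $\rho=1$ and $M=\frac12\operatorname{diag}(3,3,2,1,1)$, the proximal point has an entry that is not expressible by radicals over $\mathbb Q$.*

*(iii) Let $n=2m\ge4$ and $X_0=0$. There are an integer-valued $g$ and a non-empty open set of $\xi\in\mathbb R^m$ on which*
$$F(\xi)=f^{**}\big(\operatorname{diag}(\xi_1,\xi_1,\dots,\xi_m,\xi_m)\big)$$
*is algebraic of degree $d=m2^{m-1}$ over $\mathbb C(\xi)$, with Galois group $S_d$.*

*Proof of (i).* Take a certificate and put $v_i=\epsilon+[\theta_i]_+$. Then $P_i=y_i-v_iz_i$ and $Q_i=z_i^2-g_i$. A *run* is a maximal interval of indices on which $z_i$ has a constant value $\zeta$. By (8) and (9), summing over a run gives

$$\zeta\sum v_i=\sum y_i>0. \tag{13}$$

Call $k\in\{0,\dots,n\}$ a *contact* if $B_{k+1}=0$. Cutting between $k$ and $k+1$ at every contact divides the indices into *segments*, on each of which $v_i$ has a constant value $v$. Between two contacts $k<l$ we have

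$$\sum_{k<i\le l}z_i^2=g(l)-g(k). \tag{14}$$

A segment that is not bounded by two contacts has $v\in\{\epsilon,\epsilon+1\}$.

A run is *critical* if it is not contained in a segment and $\zeta^2\notin\mathbb E$. By (14) it is cut by exactly one contact $k$. From $B_k,B_{k+2}\ge0=B_{k+1}$ we get $g_k\le\zeta^2\le g_{k+1}$, and both inequalities are strict since $\zeta^2\notin\mathbb E$. Two critical runs, cut at $k<l$, would give

$$g_k<g_{k+1},\qquad g_{k+1}>g_l,\qquad g_l<g_{l+1}.$$

The hypothesis excludes this. Let $u=\zeta^2$ for the critical run, or $u=0$ if there is none.

Consider a segment that contains a run or meets the critical run. We claim that

$$v^2=b/\ell(u), \tag{15}$$

where $b\in\mathbb E$ and $\ell$ is a polynomial over $\mathbb E$ of degree at most one with $\ell(0)>0$. This is clear unless the segment is bounded by two contacts. In that case it must contain a run, since otherwise (14) would put the critical value $u$ in $\mathbb E$. By (13), equation (14) then reads $b/v^2=c-pu$, with $b,c\in\mathbb E$, $b>0$ and an integer $p\ge0$. This proves (15). Together with (13), it shows that all $z_i^2$ lie in $\mathbb E(u)$.

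It remains to bound the degree of $u$ when a critical run exists. This run meets exactly two segments. By (13) and (15),

$$\sqrt{b_0/u}=\sqrt{b_1/\ell_1(u)}+\sqrt{b_2/\ell_2(u)},$$

with $b_0,b_1,b_2\in\mathbb E$ and $b_0>0$. Squaring twice gives

$$(b_0\ell_1\ell_2-b_1u\ell_2-b_2u\ell_1)^2=4b_1b_2u^2\ell_1\ell_2.$$

This polynomial equation has degree at most four. It is non-trivial because it fails at $u=0$. □

*Proof of (ii).* The increments of $g$ are $(0,1,0,0,1)$. The equation

$$\frac9{(t+1)^2}+\frac1{(t-1)^2}+\frac1{t^2}=1$$

has a root $t\in(2,3)$. Put

$$\mathbf z=\Big(\frac3{t+1},\frac3{t+1},\frac1{t-1},\frac1t,\frac1t\Big),\qquad \boldsymbol\theta=(1,\ t-2,\ t-2,\ t-2,\ t^{-2}-1).$$

Both sequences are decreasing. We have $A_1=A_3=A_4=0$ and $B_2=B_5=0$, while $A_2,A_5,B_1,B_3,B_4$ are positive. This is a certificate, so by (7) the third diagonal entry of the proximal point is $1-1/(t-1)$.

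Clearing denominators shows that $t$ is a root of

$$p(t)=t^6-13t^4+16t^3-7t^2-1\equiv(t+2)(t^5+5t^4+5t^3+6t^2+2t+3)\pmod 7.$$

The quintic has no root modulo $7$, and its discriminant is $2\equiv3^2$. The Frobenius map thus acts on its roots as an even permutation without fixed points, that is, as a $5$-cycle. Hence the quintic is irreducible modulo $7$. Since $p(\pm1)\ne0$, the polynomial $p$ has no rational root and is therefore irreducible over $\mathbb Q$.

By Dedekind's theorem, the Galois group of $p$ contains a $5$-cycle. Being transitive on six points, it is doubly transitive. A solvable primitive group has prime power degree, so this group is not solvable. □

*Proof of (iii).* For $j=1,\dots,m$ let

$$c_j=m+1-j,\qquad g_{2j-1}=c_j-1,\qquad g_{2j}=c_j+1,\qquad w_j=\sqrt{c_j-(-1)^ju}.$$

Define $t_0=1$ and $t_j=2\xi_j/w_j-t_{j-1}$. The condition $t_m=0$ is

$$1+2\sum_j(-1)^j\xi_j/w_j=0. \tag{16}$$

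It holds for $u=0$ and $\xi_j=\sqrt{c_j}\,\big(1-\frac{2j-1}{2m}\big)$, where $t_j=1-j/m$. The derivative of the left side with respect to $u$ is $\sum_j\xi_j/w_j^3>0$. For nearby $\xi$, equation (16) therefore has an analytic solution $u(\xi)$, with $|u|<1$ and with $\xi_j$, $w_j$ and $t_j$ strictly decreasing in $j$.

Set $z_{2j-1}=z_{2j}=w_j$, $\theta_{2j-1}=t_{j-1}$ and $\theta_{2j}=t_j$, except that $\theta_n=Q_n(w_m)<0$. Then $z_1\le2\xi_1\le K$, and

$$A_{2j-1}=B_{2j}=0,\qquad A_{2j}=\tfrac12w_j(t_{j-1}-t_j)>0,\qquad B_{2j-1}=1-(-1)^ju>0.$$

This is a certificate, and it gives $F=4\sum_j\xi_jw_j-1-u$. By (16) this expression is stationary in $u$, so $\partial F/\partial\xi_j=4w_j$. An algebraic extension of $\mathbb C(\xi)$ is closed under differentiation. Therefore $\mathbb C(\xi,F)=\mathbb C(\xi,w_1,\dots,w_m)$.

Now regard $u$ as a free variable. The radicands have distinct zeros, so $\mathbb C(u,w_1,\dots,w_m)$ has degree $2^m$ over $\mathbb C(u)$. On the corresponding smooth curve each $1/w_j$ has exactly $2^{m-1}$ poles. These poles are simple, and no two of the functions share a pole. The functions $1,1/w_1,\dots,1/w_m$ are thus linearly independent, and they generate the function field. They define an irreducible curve $\Gamma\subset\mathbb P^m$ of degree $d=m2^{m-1}$ that lies in no hyperplane.

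Equation (16) intersects $\Gamma$ with the generic hyperplane. By the uniform position theorem [18, Ch. III, §1], the generic hyperplane section of any such complex curve has monodromy group $S_d$. The monodromy group equals the Galois group [19]. Each intersection point therefore generates an extension of $\mathbb C(\xi)$ of degree $d$, whose normal closure has group $S_d$. □
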